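# When Is Event Activation Safe in Online Vertical Federated Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

In event-driven online Vertical Federated Learning (VFL), a client updates its model only when its own features cross a threshold. Existing regret analyses treat activation as independent of the sample, although the sample is what triggers it. We determine exactly when this dependence is harmless for generalized linear models. Suppose each client holds one linear measurement of a common source. The regret is sublinear for every choice of measurements in exactly two cases: least squares with an elliptical source, and the probit matching loss with a Gaussian source. In these cases it is $O(\sqrt T)$ under every local trigger. In every other case, two clients suffice for linear regret on a stationary, well-specified, convex problem. In particular, no source makes logistic regression safe. When a client holds several features, even Gaussian least squares can diverge. For that setting we give a sharp test that each client can evaluate alone, and we show that local whitening always passes it.

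## 1 Introduction

VFL trains one model on features that are divided among several clients. In a sensor network, a new sample often concerns only a few of them. Wang et al. (2025) therefore proposed *event-driven* online VFL, in which all clients take part in the prediction but only the activated clients update their parameters. They study two forms of partial activation. "Random" activation tosses a coin, while "Event" activation wakes a client when the average of its features exceeds a threshold $\Gamma$.

However, only the first form is covered by their theory. Their proofs average over the active set with the gradient held fixed. Under Event activation, each client learns from a subset of the stream that it has selected itself. The clients then descend different objectives while sharing one prediction, and they can push each other away from a parameter that is optimal for all of them.

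This leads to our question: *for which data distributions and losses can clients be trusted to select their own updates?* We answer it with a complete classification for generalized linear VFL with one feature per client.

Our contributions are:

- We prove that Event activation is safe exactly for least squares with an elliptical source and for the probit link with a Gaussian source.
- We prove a regret dichotomy for the stochastic algorithm, including its gradient buffer. Safe pairs have regret $O(\sqrt T)$. Every other pair has a two-client instance with regret $\Omega(T)$ from the zero initialization.
- For elliptical least squares with several features per client, we find a sharp local stability criterion. Gaussian data can violate it, and local whitening restores it.

**Notation.** Superscripts denote rounds and subscripts denote clients. $\Phi$ is the standard normal distribution function. A finite measure is *elliptical* if it is an invertible linear image of an orthogonally invariant measure. In particular, elliptical measures are centered at the origin. Positive constants $c,C$ may change between lines. They may depend on the instance and the window, but not on the round, the horizon or the learning rates.

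## 2 Related work: online VFL and adaptive filtering

**Online VFL.** Wang and Xu (2023) analyze synchronous online VFL. Wang et al. (2025) introduce partial activation and adapt the gradient window of Aydore et al. (2019). Randomly selected blocks are also treated in online optimization (Wang and Banerjee, 2014) and in recent work on VFL (Beznosikov et al., 2026). These analyses do not cover selection by the current sample.

**Adaptive filtering.** For squared loss, scalar features and no buffer, Event activation is a least-mean-squares update with a nonlinear function of the regressor. The closest earlier results are those of Sethares et al. (1988) and Sethares (1992), who give excitation conditions for such updates and exhibit destabilizing inputs. Stability for Gaussian inputs is classical. It rests on the identity of Bussgang (1952), which Nuttall (1958) extended to laws with linear conditional means. Our least-squares upper bound uses this known mechanism. To our knowledge, the failure of *every* non-elliptical source, the classification of nonlinear links, and the criterion for vector clients are new.

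**Tools.** Linear conditional means characterize elliptical laws (Hardin, 1982; Eaton, 1986), and Lemma 2 ends with the classical Fourier proof of this fact. We handle the buffer with a virtual iterate, in the spirit of Mania et al. (2017). The trapping region in Appendix B.4 follows the idea of competitive dynamical systems (Hirsch, 1982).

## 3 Method

### 3.1 Problem definition

At round $t$, the environment draws a source $z^t\in\mathbb R^d$ with law $\mu$, and a label $y^t$. Client $m\in\{1,\dots,M\}$ observes $x_m^t=U_m^\top z^t\in\mathbb R^{d_m}$. The columns of $U_1,\dots,U_M$ are jointly linearly independent. A client is *scalar* if $d_m=1$. We write $x$ and $w$ for the concatenated features and parameters, and $\Sigma=\mathbb E[xx^\top]$.

Each client sends the embedding $\langle w_m,x_m^t\rangle$. The server adds the embeddings, predicts $\psi(\langle w,x^t\rangle)$ with an increasing link $\psi$, and incurs the convex *matching loss* (Auer et al., 1995)

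$$f^t(w)=\Psi(\langle w,x^t\rangle)-y^t\langle w,x^t\rangle,\qquad \Psi'=\psi .$$

The identity link gives least squares, and the sigmoid gives cross-entropy. The matching loss of the probit link differs from the probit log-likelihood.

**Definition 1. Regret:** For the true parameter $w^*$ of Assumption 3,

$$R_T=\mathbb E\sum_{t=1}^T\big(f^t(w^t)-f^t(w^*)\big).$$

A lower bound on $R_T$ also holds against the best parameter in hindsight.

### 3.2 Event-driven update

Let $a_m^t\in\{0,1\}$ indicate that client $m$ is activated. The *threshold trigger* is

$$a_m^t=\mathbb 1\{d_m^{-1}\mathbf 1^\top x_m^t>\Gamma\}.$$

Fix a window length $l\ge1$ and $\alpha\in(0,1)$, and put $\beta_i=\alpha^i/\sum_{j=0}^{l-1}\alpha^j$. An activated client enqueues its gradient and steps along its buffer. A passive client enqueues zero and does not move. Starting from $w^1=0$, with $g^t=0$ for $t\le0$,

$$g_m^t=a_m^t\big(\psi(\langle w^t,x^t\rangle)-y^t\big)x_m^t,\qquad w_m^{t+1}=w_m^t-\eta_m a_m^t\sum_{i=0}^{l-1}\beta_i g_m^{t-i}.\tag{1}$$

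This is the client update in Algorithm 1 of Wang et al. (2025). The case $l=1$ is their OGD-Event.

**Definition 2. Safe pair:** Fix $\Gamma\ne0$, $l$ and $\alpha$. The pair $(\mu,\psi)$ is *safe* if $\eta_m=T^{-1/2}$ gives $R_T=o(T)$ on every instance with scalar clients and threshold triggers that satisfies Assumptions 3 and 4.

## 4 Regret analysis

### 4.1 Assumption

Assumptions 1 to 3 describe a stationary, well-specified, convex problem. They leave the activation rule as the only possible cause of failure. Assumption 4 says that each client decides from its own features and is sometimes activated. All four hold throughout this section.

**Assumption 1. Source:** $d\ge2$, $\mu$ has a density, and $\mathbb E\|z\|^4<\infty$.

**Assumption 2. Link:** Either $\psi(s)=s$ (*regression*), or $\psi$ is a $C^1$ distribution function with $0<\psi'\le L$ (*classification*).

**Assumption 3. Labels:** The pairs $(z^t,y^t)$ are i.i.d., and $\mathbb E[y\mid z]=\psi(\langle w^*,x\rangle)$ for some $w^*$. In regression, $\mathrm{Var}(y\mid z)$ is bounded. In classification, $y\in\{0,1\}$.

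**Assumption 4. Local triggers:** $a_m^t$ is a fixed measurable function of $x_m^t$, and $p_m=\mathbb E a_m^t>0$.

### 4.2 Theorem

**Theorem 1. Classification of safe pairs:** The pair $(\mu,\psi)$ is safe if and only if one of the following holds:

- **(i)** $\psi(s)=s$ and $\mu$ is elliptical;
- **(ii)** $\psi(s)=\Phi(s/s_0)$ for some $s_0>0$, and $\mu$ is a centered Gaussian law.

Theorem 1 follows from the next two bounds by taking $\eta_m=T^{-1/2}$ and $k=2$.

**Theorem 2. Regret of safe pairs:** Suppose (i) or (ii) holds. For any scalar clients, any local triggers, and all sufficiently small $\eta_m=\eta$,

$$R_T\le C\big(\eta^{-1}+\eta T\big).\tag{2}$$

**Theorem 3. Regret of all other pairs:** Suppose neither (i) nor (ii) holds, and let $\Gamma\neq0$. There are two scalar clients with threshold triggers and a parameter $w^*$ such that the following holds for every window and all $\eta_1,\eta_2\in(0,1]$.

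- In regression, there is $\zeta>1$, depending on the window and the learning rates, such that for all $T$,
$$R_T\ge c\sum_{t=1}^T\zeta^{2(t-1)}\ge cT.$$
- In classification, if $\mathbb E\|z\|^{2k}<\infty$ for an integer $k\ge2$, then with $\eta=\max(\eta_1,\eta_2)$,
$$R_T\ge cT\big(1-CT\eta^{k+1}\big).$$

*Remark 1.* The instance is chosen before the window and the learning rates. With eight moments, the classification bound is also linear at $\eta=T^{-1/4}$.

*Remark 2.* The value $\Gamma=0$ must be excluded. For scalar least squares with any source symmetric under $z\mapsto-z$, that threshold simply halves the expected gradient.

**Corollary 1. Cross-entropy:** Logistic regression is unsafe for every source, including every Gaussian source.

For clients with several features, define the local matrix

$$A_m=\mathbb E[a_mx_mx_m^\top]\;\Sigma_{mm}^{-1}.$$

**Theorem 4. Vector clients:** Suppose (i) holds.

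- **(a)** If $A_m+A_m^\top\succ0$ for all $m$, then (2) holds for all sufficiently small $\eta_m=\eta$. The condition holds for every local trigger when the clients whiten their own features, so that $\Sigma_{mm}=I$.
- **(b)** Suppose $d>d_1$ and $A_1+A_1^\top$ has a negative eigenvalue. Then client 1 can be paired with a scalar, threshold-triggered client so that, for every sufficiently small $\eta_m=\eta$, some standard basis vector $w^*$ gives $R_T\ge c\sum_{t=1}^T(1+c\eta)^{t-1}$ for all $T$.

**Corollary 2. Gaussian threshold test:** Let $x_m$ be centered Gaussian with $d_m\ge2$, under the threshold trigger with $\Gamma>0$. Let $\gamma=\Phi^{-1}(1-p_m)$, and let $\vartheta$ be the angle between $\mathbf 1$ and $\Sigma_{mm}\mathbf 1$. Then $A_m+A_m^\top\succ0$ exactly when

$$\frac1{\cos\vartheta}<1+\frac{2p_m}{\gamma\,\Phi'(\gamma)}.$$

Under the strict reverse inequality, $A_m+A_m^\top$ has a negative eigenvalue.

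*Remark 3.* The critical angle is about $58^\circ$ at $p_m=0.1$ and $41^\circ$ at $p_m=0.01$. It tends to zero as events become rare. The test needs no labels and no communication.

Theorems 2, 3 and 4 are proved in Appendices A, B and C.

## 5 Examples

The general construction for Theorem 3 uses nearly collinear features. The following examples show that instability does not require them. Both use the Jacobian of the expected masked gradient at $w^*$, whose blocks are

$$J_{mj}=\mathbb E\big[a_m\,\psi'(\langle w^*,x\rangle)\,x_mx_j^\top\big].\tag{3}$$

### 5.1 A well-conditioned stream with two samples

Let $x$ be $(1,-2)$ or $(-2,1)$ with equal probability. Take $\Gamma=1/2$ and $w^*=(-1,-1)$. Exactly one client is activated in each round, and $\Sigma$ has condition number $9$.

After changing the signs of $x_2$ and $w_2$, with the activation events unchanged, we have

$$w^*=(-1,1),\qquad x_1x_2>0,\qquad J=\frac{\psi'(1)}2\begin{pmatrix}1&2\\2&1\end{pmatrix}.$$

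Properties (P1)–(P3) of Lemma 4 follow, the last because $x_1x_2>0$. Appendices B.3 and B.4 do not use a density. The lower bounds of Theorem 3 therefore hold on this stream for every link in Assumption 2.

### 5.2 Logistic regression with arbitrarily weak correlation

Let $z_1,z_2$ be jointly Gaussian and standardized, with any correlation $\rho\in(0,1)$. Let $\psi$ be the sigmoid, $\Gamma>0$, and $x_m=\Gamma z_m/\tau_m$ with $\tau_m>0$. Then $a_m=\mathbb 1\{z_m>\tau_m\}$. Take $\tau_2=1$ and the true score $S=B(\rho z_1/2-z_2)$. The sign of $\det J$ is that of $\det\tilde J$, where $\tilde J_{mj}=\mathbb E[a_m\psi'(S)z_mz_j]$.

Change variables to $(z_2,S)$, so that $z_1=2(z_2+S/B)/\rho$. Dominated convergence gives $\tilde J_{21}/\tilde J_{22}\to2/\rho$ as $B\to\infty$. Fix $B$ so that this ratio exceeds $3/(2\rho)$.

Since $|\psi''|\le\psi'$, Gaussian integration by parts in $z_2$ given $z_1$ yields

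$$|\tilde J_{12}-\rho\tilde J_{11}|\le B\,\mathbb E[a_1z_1\psi'(S)]\le (B/\tau_1)\tilde J_{11}.$$

With $\tau_1=3B/\rho$, we obtain $\tilde J_{12}/\tilde J_{11}\ge2\rho/3$, and hence $\det J<0$. Thus $w^*$ is a saddle of the mean dynamics, however small $\rho$ is. This is a local statement, and it uses rare events. With the probit link, the same two clients have regret $O(\sqrt T)$ for every $w^*$.

## 6 Limitations

Our server adds the embeddings and has no trainable layer, and we do not classify neural client models. Safety is a statement about all measurements of a source, so an unsafe pair can still behave well on a particular instance. The window is fixed as $T$ grows, and the constants depend on the instance. Theorem 4 does not decide its boundary case or treat vector clients with the probit link. Our lower bounds do not apply to Random activation.

## 7 Conclusion

Letting clients select their own updates can make convex online VFL unstable. For scalar clients, exactly two families are immune: elliptical least squares and Gaussian probit. For vector clients in the first family, a local matrix test governs stability, and local whitening guarantees it.

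## Appendix A. Regret analysis: safe pairs

### A.1 Preliminaries

Write $e=w-w^*$, and let $\mathcal F_t$ be generated by the first $t$ samples. Define

$$D(e)=\mathbb E[f^t(w)-f^t(w^*)],\qquad F_m(e)=\mathbb E\big[a_mx_m\big(\psi(\langle w,x\rangle)-\psi(\langle w^*,x\rangle)\big)\big].$$

Then $R_T=\sum_t\mathbb E D(e^t)$ and $\mathbb E[g^t\mid\mathcal F_{t-1}]=F(e^t)$. The field $F$ is $C^1$, vanishes at $0$, and has Jacobian (3) there.

We have $D(0)=0$ and $\nabla D(0)=0$. The Hessian $\mathbb E[\psi'(\langle w,x\rangle)xx^\top]$ of $D$ is bounded, continuous and positive definite. By convexity,

$$D(e)\ge c\min(\|e\|,\|e\|^2).\tag{4}$$

To remove the buffer, define the $\mathcal F_{t-1}$-measurable quantities

$$b_m^t=\sum_{i=1}^{l-1}\beta_ig_m^{t-i},\qquad r_m^t=\sum_{j=1}^{l-1}\Big(\sum_{i=j}^{l-1}\beta_i\Big)g_m^{t-j},\qquad \tilde e_m^t=e_m^t-\eta_mp_mr_m^t .$$

Put $\pi_m=\beta_0+p_m(1-\beta_0)$ and $\Pi=\mathrm{diag}(\pi_mI_{d_m})$. Since $r^{t+1}-r^t=(1-\beta_0)g^t-b^t$ and $a_m^tg_m^t=g_m^t$, update (1) becomes

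$$\tilde e_m^{t+1}=\tilde e_m^t-\eta_m\Delta_m^t,\qquad \Delta_m^t=\pi_mg_m^t+(a_m^t-p_m)b_m^t,\qquad \mathbb E[\Delta^t\mid\mathcal F_{t-1}]=\Pi F(e^t).\tag{5}$$

**Lemma 1.** Suppose $V\ge0$ is $C^2$ with bounded Hessian and $\langle\nabla V,\Pi F\rangle\ge cD$. Then (2) holds for all sufficiently small $\eta_m=\eta$.

*Proof.* We have $\mathbb E\|g^t\|^2\le C(1+\mathbb ED(e^t))$. In regression this follows from the fourth moment and $D=\frac12e^\top\Sigma e$. In classification it follows from $\|g^t\|\le\|x^t\|$. By induction, all expectations below are finite. Then

$$\begin{aligned}\mathbb EV(\tilde e^{t+1})-\mathbb EV(\tilde e^t)&\overset{1)}\le-\eta\,\mathbb E\langle\nabla V(\tilde e^t),\Pi F(e^t)\rangle+C\eta^2\mathbb E\|\Delta^t\|^2\\&\overset{2)}\le-c\eta\,\mathbb ED(e^t)+C\eta^2\mathbb E\big[\|r^t\|\|F(e^t)\|+\|\Delta^t\|^2\big]\\&\overset{3)}\le-c\eta\,\mathbb ED(e^t)+C\eta^2\sum_{i=0}^{l-1}\mathbb E\|g^{t-i}\|^2,\end{aligned}$$

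where 1) applies smoothness and (5), 2) replaces $\nabla V(\tilde e^t)$ by $\nabla V(e^t)$, and 3) applies Cauchy–Schwarz and Jensen's inequality. Summing gives $c\eta R_T\le V(e^1)+C\eta^2(T+R_T)$. For small $\eta$, the last $R_T$ is absorbed into the left side. $\square$

### A.2 Proof of Theorem 2

*Case (i).* We allow vector clients for later use. Choose coordinates in which $z$ is orthogonally invariant. Negating the component of $z$ orthogonal to the columns of $U_m$ preserves both $x_m$ and the law of $z$. Hence $\mathbb E[x\mid x_m]$ is linear in $x_m$, and so equals $\Sigma_{\cdot m}\Sigma_{mm}^{-1}x_m$. Therefore

$$F_m(e)=A_m(\Sigma e)_m=A_m\nabla_mD(e).\tag{6}$$

If every $A_m+A_m^\top\succ0$, then $\langle\nabla D,\Pi F\rangle\ge c\|\Sigma e\|^2\ge cD$, and Lemma 1 applies with $V=D$. For a scalar client, $A_m$ is a positive number.

*Case (ii).* Given $x_m$, the score $\langle w,x\rangle$ is normal, with mean proportional to $x_m$ and constant variance. For a standard normal $N$, we have $\mathbb E\Phi(a+bN)=\Phi(a/\sqrt{1+b^2})$. Thus

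$$\mathbb E[\psi(\langle w,x\rangle)\mid x_m]=\Phi(\kappa x_m)$$

for a number $\kappa=\kappa_m(w)$. Let $\kappa^*=\kappa_m(w^*)$, and put $G(\kappa)=\mathbb E[a_mx_m\Phi(\kappa x_m)]$ and $G_0(\kappa)=\mathbb E[x_m\Phi(\kappa x_m)]$. Then

$$F_m=G(\kappa)-G(\kappa^*),\qquad\nabla_mD=G_0(\kappa)-G_0(\kappa^*).$$

Both $G$ and $G_0$ are bounded, with positive continuous derivatives. The ratio of the two differences therefore extends to a positive continuous function of $\kappa\in[-\infty,\infty]$. It is bounded away from zero, so $F_m\nabla_mD\ge c(\nabla_mD)^2$ everywhere.

Take $V=D+D^2$. Since $\Psi(s)=\mathbb E(s+s_0N)_+$ up to a constant, $D$ is the sum of $\sqrt{(s_0^2+w^\top\Sigma w)/(2\pi)}$ and an affine function. Hence $\nabla D$ is bounded and $\|\nabla^2D\|\le C/(1+\|e\|)$. It follows that $\nabla^2V=(1+2D)\nabla^2D+2\nabla D\nabla D^\top$ is bounded. Moreover,

$$\langle\nabla V,\Pi F\rangle\ge c(1+2D)\|\nabla D\|^2\overset{1)}\ge c(1+2D)\frac{D^2}{\|e\|^2}\overset{2)}\ge cD,$$

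where 1) applies convexity and 2) applies (4). Lemma 1 completes the proof. $\blacksquare$

## Appendix B. Regret analysis: all other pairs

### B.1 Two characterizations

For a finite measure $\nu$ on $\mathbb R^2$, define

$$q_\nu(u)=\int\mathbb 1\{\langle u,z\rangle>\Gamma\}\,\langle u,z\rangle\,z\;d\nu(z).$$

**Lemma 2.** Let $\nu\neq0$ have a density and finite second moments, and let $\Gamma\ne0$. If $q_\nu(u)$ and $q_\nu(\lambda u)$ are linearly dependent for all $u\ne0$ and all real $\lambda\ne0$, then $\nu$ is elliptical.

*Proof.* The hypothesis is invariant under invertible linear maps, so assume $\int zz^\top d\nu=I$. Fix an orthonormal pair $u,u'$, and put $s=\langle u,z\rangle$ and $s'=\langle u',z\rangle$. The vectors

$$\lambda^{-1}q_\nu(\lambda u)=\int\mathbb 1\{\lambda s>\Gamma\}\,sz\,d\nu,\qquad\lambda\ne0,$$

are pairwise dependent, so they lie on one line through the origin. This line contains $\int sz\,d\nu=u$. To see this, add the limits $\lambda\to\pm\infty$ if $\Gamma>0$, or let $\lambda\to0$ if $\Gamma<0$.

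Consequently, the atomless signed measure $B\mapsto\int\mathbb 1\{s\in B\}ss'\,d\nu$ vanishes on $\mathbb R$. It also vanishes on a half-line with endpoint $\Gamma/\lambda$, for every $\lambda\neq0$. Its distribution function is therefore identically zero. Since $s\ne0$ almost everywhere, the conditional mean of $s'$ given $s$ is zero.

The Fourier transform of $\nu$ thus satisfies

$$\langle u',\nabla\hat\nu(\omega u)\rangle=i\int s'\exp(i\omega s)\,d\nu=0$$

for all $u$ and $\omega$. Hence $\hat\nu$ is constant on circles, and $\nu$ is orthogonally invariant. $\square$

**Lemma 3.** Suppose that for every rank-two linear image $\bar z\in\mathbb R^2$ of $z$, with law $\bar\mu$, and every $\theta\in\mathbb R^2$, the measure $\nu_\theta=\psi'(\langle\theta,\cdot\rangle)\bar\mu$ is elliptical. Then (i) or (ii) holds.

*Proof.* Normalize $\mathbb E[zz^\top]=I$ and take $\theta=0$. Every orthogonal projection of $z$ onto a plane is elliptical with identity second moment, and is therefore orthogonally invariant. So the characteristic function of $z$ is radial. In regression, this proves (i).

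In classification, take $\bar z=(z_1,z_2)$, with density $\rho(z_1^2+z_2^2)$. The function $P(r)=\int_r^\infty\rho$ is continuous on $[0,\infty)$, positive at $0$, and tends to $0$ at infinity. Choose $s_1>0$ with $P(s_1^2)>0$. Since $\psi'$ is positive and integrable, there is $\theta_1>0$ such that $\kappa(s)=\psi'(\theta_1s)/\psi'(0)$ is not constant on $[-s_1,s_1]$.

The measure $\kappa(z_1)\bar\mu$ is elliptical and is invariant under $z_2\mapsto-z_2$. Its second moment matrix is thus diagonal, so its density has the form $\tilde\rho(\chi z_1^2+z_2^2)$ with $\chi>0$. Hence

$$\kappa(s)\rho(s^2+r)=\tilde\rho(\chi s^2+r)\quad\text{for almost every }s\in\mathbb R,\ r>0.$$

Integrate over $[r,\infty)$. By continuity, the resulting identity holds for all $s$ and all $r\ge0$. Setting $s=0$ shows that $\tilde\rho$ and $\rho$ have the same tail integral. Therefore

$$\kappa(s)P(s^2+r)=P(\chi s^2+r)\qquad(s\in\mathbb R,\ r\ge0).\tag{7}$$

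If $\chi=1$, then $\kappa=1$ on $[-s_1,s_1]$, a contradiction. So $\chi\ne1$. By (7) with $r=0$, the set $\{P>0\}$ is invariant under multiplication by $\chi^{\pm1}$. Thus $P>0$ everywhere.

Take logarithms in (7). For each $h>0$, the increment $\log P(r+h)-\log P(r)$ is constant on $r\ge h\min(\chi,1)/|\chi-1|$. Given $r_0>0$, the function $\log P$ is therefore affine on the grid $r_0+2^{-n}\mathbb N$ for all large $n$. By continuity it is affine on $[r_0,\infty)$, and hence on $[0,\infty)$.

So $P(r)=P(0)\exp(-br)$ with $b>0$, and $\bar z$ is centered Gaussian. The same holds for $z$, because its characteristic function is radial. Finally, (7) gives $\kappa(s)=\exp(-b(\chi-1)s^2)$. Since $\psi'$ is a probability density, it is a centered normal density. This proves (ii). $\square$

### B.2 Construction of the two clients

Rescaling a scalar feature, with its activation event unchanged, only reparametrizes (1). A client with feature $\lambda x_2$, weight $\omega$ and rate $\eta_2$ is equivalent to one with feature $x_2$, weight $\lambda\omega$ and rate $\lambda^2\eta_2$.

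**Lemma 4.** Suppose neither (i) nor (ii) holds. There are two scalar clients with threshold triggers and a parameter $w^*$ such that, after this rescaling:

- **(P1)** all entries of $J$ are positive, and $\det J<0$;
- **(P2)** $e^1=-w^*$ satisfies $e_1^1\ge1$ and $e_2^1\le-1$;
- **(P3)** in classification, $h\,\big(F_m(e+h\mathbf i_j)-F_m(e)\big)\ge0$ whenever $\{m,j\}=\{1,2\}$, $\|e\|_\infty\le1$ and $h\in\mathbb R$. Here $\mathbf i_j$ is the $j$th basis vector.

*Proof.* By Lemmas 2 and 3, there are a planar image of the source, again denoted $z$, and $\theta,u,\lambda$ such that

$$q_1=q_{\nu_\theta}(u),\qquad q_2=\lambda^{-1}q_{\nu_\theta}(\lambda u)$$

are linearly independent. By dominated convergence, $q_{\nu_\theta}(u)$ is continuous in $(\theta,u)$ for $u\neq0$. After perturbing $\theta$, we may assume $\theta\notin\mathbb Ru$.

Put $s=\langle u,z\rangle$, $\lambda_1=1$ and $\lambda_2=\lambda$. Since $q_m\ne0$, the event $\{\lambda_ms>\Gamma\}$ has positive probability, and so $\langle q_m,u\rangle>0$. The vector

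$$n=\langle q_1,u\rangle q_2-\langle q_2,u\rangle q_1$$

is nonzero and orthogonal to $u$. For small $\varepsilon>0$, let $x_1=s$ and $x_2=\langle u-\varepsilon n,z\rangle$. Client $m$ observes $\lambda_mx_m$, so $a_m=\mathbb 1\{\lambda_mx_m>\Gamma\}$. We work with the rescaled features $x_m$, and choose $w^*$ so that $\langle w^*,x\rangle=\langle\theta,z\rangle$.

*For (P1).* Let $q_2^\varepsilon=\lambda^{-1}q_{\nu_\theta}(\lambda(u-\varepsilon n))$, which tends to $q_2$. Then

$$J=\begin{pmatrix}\langle q_1,u\rangle&\langle q_1,u-\varepsilon n\rangle\\\langle q_2^\varepsilon,u\rangle&\langle q_2^\varepsilon,u-\varepsilon n\rangle\end{pmatrix},\qquad\det J=-\varepsilon\big(\|n\|^2+o(1)\big).$$

All four entries have positive limits. In particular, $p_1,p_2>0$.

*For (P2).* Write $\theta=\theta_uu+\theta_nn$, where $\theta_n\ne0$. Then $w^*=(\theta_u+\theta_n/\varepsilon,\,-\theta_n/\varepsilon)$. For small $\varepsilon$, its entries have opposite signs and modulus at least one. Properties (P1) and (P3) are symmetric in the clients, so we may exchange their names at the end.

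*For (P3).* Let $S=\langle\theta,z\rangle+\langle e,x\rangle$. We must show $\mathbb EI\ge0$, where

$$I=\mathrm{sgn}(h)\,a_mx_m\big(\psi(S+hx_j)-\psi(S)\big).$$

We have $I\ge0$ when $x_1x_2\ge0$, and always $|I|\le\min(1,|h|)\,|x_m|(1+L|x_j|)$. As $\varepsilon\to0$, $x_1x_2\to s^2>0$ almost surely. By dominated convergence, the negative part of $I$ has expectation $o(1)\min(1,|h|)$, uniformly in $e$ and $h$.

Choose $K\ge1$ so that the event $\{\|z\|\le K,\ |s|\ge1/K,\ \lambda_ms\ge\Gamma+1/K\}$ has positive probability. On this event, for small $\varepsilon$, we have $a_m=1$, $x_1x_2>0$ and $|x_1|,|x_2|\ge1/(2K)$. Also $|S|$ is bounded there, uniformly in $\varepsilon$ and in $\|e\|_\infty\le1$. Since $\psi'$ is positive and continuous, $I\ge c\min(1,|h|)$ on the event, with $c$ independent of $\varepsilon$. Thus $\mathbb EI\ge0$ for small $\varepsilon$. $\square$

### B.3 Proof of Theorem 3: regression

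In regression, $F(e)=Je$. Put $Q_0=\mathrm{diag}(\eta_m\beta_0I_{d_m})$ and $Q_i=\mathrm{diag}(\eta_mp_m\beta_iI_{d_m})$ for $1\le i<l$. Let $Q(\zeta)=\sum_i\zeta^{-i}Q_i$.

**Lemma 5.** Suppose the learning rates are bounded by a constant and $\zeta\in\mathbb C$ has $|\zeta|\ge1$. If a complex unit vector $\xi$ satisfies $\xi^\top\big((\zeta-1)I+Q(\zeta)J\big)=0$, then

$$R_T\ge c\,|\xi^\top w^*|^2\sum_{t=1}^T|\zeta|^{2(t-1)}.$$

*Proof.* Let $\bar e^t=\mathbb Ee^t$ for $t\ge1$, and $\bar e^t=0$ for $t\le0$. Since $a_m^t$ is independent of all earlier gradients, (1) gives the exact recursion

$$\bar e^{t+1}=\bar e^t-\sum_{i=0}^{l-1}Q_iJ\bar e^{t-i}\qquad(t\ge1).$$

Define

$$\Lambda^t=\xi^\top\bar e^t-\sum_{j=1}^{l-1}\sum_{i=j}^{l-1}\zeta^{j-1-i}\,\xi^\top Q_iJ\,\bar e^{t-j}.$$

Substitute the recursion into $\Lambda^{t+1}$. The coefficient of $\bar e^t$ is $\xi^\top(I-Q(\zeta)J)=\zeta\xi^\top$. For $j\ge1$, the coefficient of $\bar e^{t-j}$ is $-\sum_{i\ge j}\zeta^{j-i}\xi^\top Q_iJ$. Hence $\Lambda^{t+1}=\zeta\Lambda^t$, with $\Lambda^1=-\xi^\top w^*$.

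Since $|\zeta|\ge1$, we have $|\Lambda^t|^2\le C\sum_{j=0}^{l-1}\|\bar e^{t-j}\|^2$. Sum over $t$ and use $\mathbb ED(e^t)\ge c\|\bar e^t\|^2$. $\square$

Now take the instance of Lemma 4. By (P1), $\det((\zeta-1)I+Q(\zeta)J)$ is negative at $\zeta=1$. It tends to $+\infty$ as $\zeta\to\infty$, so it has a real root $\zeta>1$. At this root the matrix has positive entries, so its real unit left null vector $\xi$ has entries of opposite signs. By (P2), $|\xi^\top w^*|\ge|\xi_1|+|\xi_2|\ge1$. Lemma 5 gives the bound. $\blacksquare$

### B.4 Proof of Theorem 3: classification

*A trapping region.* By (P1), we can choose $\varrho$ with $J_{11}/J_{12}<\varrho<J_{21}/J_{22}$. For small $\delta>0$, the point $e^\circ=\delta(1,-\varrho)$ satisfies $F_1(e^\circ)<0<F_2(e^\circ)$ and $\|e^\circ\|_\infty<1$. Choose $\gamma\in(0,\delta/2)$ so that the square $\|e-e^\circ\|_\infty\le2\gamma$ lies in $\|e\|_\infty\le1$, with $F_1\le-c$ and $F_2\ge c$ on it.

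Let $\sigma_1=1$, $\sigma_2=-1$ and $X_m(e)=\sigma_m(e_m-e_m^\circ)$. Property (P3) extends the two inequalities from the square to half-strips. For $\{m,j\}=\{1,2\}$,

$$|X_m(e)|\le2\gamma\ \text{ and }\ X_j(e)\ge-2\gamma\quad\Longrightarrow\quad-\sigma_mF_m(e)\ge c.\tag{8}$$

*The probability of escape.* Let $Y_m^t=X_m(\tilde e^t)$. By (P2), $Y_m^1\ge0$. Let $\tau$ be the first round in which $\min_mY_m^t<-\gamma$ or $\max_m\eta_m|r_m^t|>\gamma$. The event $\{t<\tau\}$ belongs to $\mathcal F_{t-1}$.

On this event, $X_1(e^t),X_2(e^t)\ge-2\gamma$. If in addition $Y_m^t<0$, then $X_m(e^t)\le\gamma$, and (5) and (8) give

$$\mathbb E[Y_m^{t+1}-Y_m^t\mid\mathcal F_{t-1}]\ge c_0\eta_m\tag{9}$$

for a constant $c_0>0$.

Fix $m$ and put $N_t=\max(-Y_m^t,0)$. Then

$$\begin{aligned}N_{t+1}^{k+1}-N_t^{k+1}&\overset{1)}\le-(k+1)N_t^k(Y_m^{t+1}-Y_m^t)+CN_t^{k-1}|\eta_m\Delta_m^t|^2+C|\eta_m\Delta_m^t|^{k+1}\\&\overset{2)}\le-(k+1)N_t^k(Y_m^{t+1}-Y_m^t)+c_0\eta_mN_t^k+C\eta_m^{k+1}\big(1+|\Delta_m^t|^{2k}\big),\end{aligned}$$

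where 1) applies Taylor's theorem and 2) applies Young's inequality to the product $N_t^{k-1}\cdot\eta_m|\Delta_m^t|^2$.

By (9), the first two terms together have nonpositive conditional expectation on $\{t<\tau\}$. Also $\mathbb E|\Delta_m^t|^{2k}\le C$, because $|g_m^t|\le|x_m^t|$. Summing up to $T\wedge\tau$, with $N_1=0$, gives

$$\mathbb EN_{T\wedge\tau}^{k+1}\le CT\eta^{k+1}.$$

By Markov's inequality, $\mathbb P(\tau\le T,\ Y_m^\tau<-\gamma)\le CT\eta^{k+1}$. Likewise, $\mathbb P(\eta_m|r_m^t|>\gamma)\le C\eta^{k+1}$ for each $t$. A union bound yields $\mathbb P(\tau\le T)\le CT\eta^{k+1}$.

*The regret.* On $\{\tau>T\}$, we have $e_1^t\ge\delta-2\gamma>0$ for all $t\le T$, so $D(e^t)\ge c$ by (4). Since $D\ge0$ everywhere, $R_T\ge cT(1-CT\eta^{k+1})$. $\blacksquare$

## Appendix C. Regret analysis: vector clients

*Proof of Theorem 4.* The matrix $\mathbb E[a_mx_mx_m^\top]$ is positive definite, because $x_m$ has a density and $p_m>0$. Thus $A_m$ is invertible, and it is symmetric positive definite when $\Sigma_{mm}=I$. Part (a) now follows from case (i) of Appendix A.2.

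For (b), choose $v_0$ with $v_0^\top A_1v_0<0$. Then $v=A_1v_0$ satisfies $v^\top A_1^{-1}v<0$. Since $d>d_1$, there is a linear function $x_\perp$ of $z$ with $\mathbb E[x_\perp x_1]=0$ and $\mathbb Ex_\perp^2=1$. Give client 2 the feature

$$x_2=K\langle v,x_1\rangle+x_\perp .$$

The diagonal blocks of $\Sigma^{-1}$ are $\Sigma_{11}^{-1}+K^2vv^\top$ and $1$. By the symmetry of the source, $A_2\to1/2$ as $K\to\infty$, so $p_2>0$ for large $K$. By (6), $J=\mathrm{diag}(A_1,A_2)\Sigma$. Therefore

$$\mathrm{tr}\big((\Pi J)^{-1}\big)=\frac{\mathrm{tr}(\Sigma_{11}^{-1}A_1^{-1})+K^2v^\top A_1^{-1}v}{\pi_1}+\frac1{\pi_2A_2}.$$

Since $\pi_2\ge\beta_0$, this trace is negative for large $K$. Fix such a $K$. Then $\Pi J$ has an eigenvalue $\omega$ with $\mathrm{Re}\,\omega<0$.

As $\eta\to0$, the function $\sigma\mapsto\det\big(\sigma I+\eta^{-1}Q(1+\eta\sigma)J\big)$ converges locally uniformly to $\det(\sigma I+\Pi J)$. By Hurwitz's theorem, it has a zero $\sigma_\eta\to-\omega$. For small $\eta$, the number $\zeta=1+\eta\sigma_\eta$ satisfies $|\zeta|\ge1+c\eta$ and makes $(\zeta-1)I+Q(\zeta)J$ singular.

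Let $\xi$ be a unit left null vector. In regression, $J$ does not depend on $w^*$, so we may take $w^*$ to be the basis vector at which $\xi$ has the largest modulus. Then $|\xi^\top w^*|^2\ge1/(d_1+1)$, and Lemma 5 completes the proof. $\blacksquare$

*Proof of Corollary 2.* Let $\sigma^2=\mathbf 1^\top\Sigma_{mm}\mathbf 1$ and $N=\mathbf 1^\top x_m/\sigma$, so that $a_m=\mathbb 1\{N>\gamma\}$ with $\gamma>0$. The vector $x_m-N\Sigma_{mm}\mathbf 1/\sigma$ is independent of $N$, and $\mathbb E[a_mN^2]=p_m+\gamma\Phi'(\gamma)$. Hence

$$A_m=p_mI+\gamma\Phi'(\gamma)\,\frac{\Sigma_{mm}\mathbf 1\mathbf 1^\top}{\sigma^2}.$$

In dimension at least two, the symmetric part of $uv^\top$ has smallest eigenvalue $(\langle u,v\rangle-\|u\|\|v\|)/2$. The smallest eigenvalue of $(A_m+A_m^\top)/2$ is therefore

$$p_m+\frac{\gamma\Phi'(\gamma)}2\Big(1-\frac1{\cos\vartheta}\Big),$$

and its sign gives the stated criterion. $\blacksquare$
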